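# A Short Proof of the Regret Bound for Bandit Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Croissant (2025) bounds the regret of entropy-penalised optimism in the Kantorovich problem with an unknown cost by $\tilde{\mathcal O}(\sqrt T)$ times log-determinant factors. We prove this guarantee from two elementary lemmas: one resamples a coordinate of a transport plan, and the other evaluates a Gaussian integral on the real line. We use no Fourier analysis, no theory of entropic transport, and no vector-valued concentration theorem. The inequality as printed is false for some parameter values, so we cannot prove it verbatim for all of them. We prove a corrected inequality for all parameters, and deduce the printed one, at every horizon, when the a priori bound on the cost is taken large enough.

## 1 Introduction

In Bandit Optimal Transport (BOT), a learner repeatedly couples two known probability measures and observes only a noisy evaluation of the total cost. The objective is linear, but it pairs a function with a measure, so results on linear bandits in Hilbert spaces do not apply directly.

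Croissant (2025), which we call *the source*, introduced this problem and the algorithm `EntUCB`. Its Theorem 4.1 states that `EntUCB` has the regret of a Hilbert-space bandit, plus a term due to an entropic penalty. The proof passes through Fourier space and imports substantial results from bandit theory and optimal transport.

**Contributions.** We give a direct proof for the same algorithm. Its only probabilistic inputs are Ville's inequality and the Chernoff bound. We also show where the printed statement needs correcting. The source's companion rate (its Theorem 4.2) is unattainable as printed, and we derive a corrected rate for bounded features in a few lines.

**Organisation.** Section 2 fixes the setting and recalls the claim. Section 3 discusses earlier work. Sections 4.1 to 4.3 contain the whole proof, and Section 4.4 derives explicit rates. Appendix A recovers the printed constants and Appendix B gives the counterexamples.

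## 2 Setting

### 2.1 The decision problem

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, let $d=d_1+d_2$, and let $\Pi$ be the set of their couplings, or *plans*. For the unknown cost $c^*$, write

$$\langle c^*|\pi\rangle:=\int c^*\,\mathrm d\pi,\qquad \mathrm{Kant}:=\inf_{\pi\in\Pi}\langle c^*|\pi\rangle,\qquad B:=\sup_{\pi\in\Pi}\langle c^*|\pi\rangle-\mathrm{Kant}.$$

The game below presupposes that $c^*$ is integrable under every plan. This forces $B<\infty$: if $\int|c^*|\,\mathrm d\pi_n\ge 2^n$ for all $n$, then $c^*$ is not integrable under the plan $\sum_{n\ge1}2^{-n}\pi_n$.

Let $\mathscr H(\pi)$ be the relative entropy of $\pi$ with respect to $\varrho:=\mu\otimes\nu$. This is the reference measure required by the source's Lemma D.2.

Let $h$ be the smaller of the Shannon entropies of $\mu$ and $\nu$ on the grid of unit cubes. We take $h<\infty$, which loses nothing. Indeed, the source's constant $\kappa$ (its Appendix D.2) is finite only if one marginal has finite upper Rényi dimension. That marginal then has a finite-entropy partition into sets of diameter at most $1$, each of which meets at most $2^d$ unit cubes.

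### 2.2 The learning problem

Let $(\mathcal F_t)$ be the filtration of the game. At round $t$, the learner picks an $\mathcal F_{t-1}$-measurable plan $\pi_t$ and observes $C_t=\langle c^*|\pi_t\rangle+\xi_t$. Its regret is $\mathscr R_T:=\sum_{t\le T}(C_t-\mathrm{Kant})$.

**Assumption 1.** The cost $c^*$ belongs to $L^2(\varrho)$ and is $L$-Lipschitz on $\operatorname{supp}\mu\times\operatorname{supp}\nu$.

**Assumption 2.** The learner knows $C\ge\|c^*\|_{L^2(\varrho)}$ and $\sigma>0$ such that $\mathbb E[e^{z\xi_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2z^2/2}$ for all $t$ and all $z\in\mathbb R$.

Under these assumptions, the source's Theorem 4.1 claims that `EntUCB` with penalties $\varepsilon_t=\alpha t^{-\alpha}$ satisfies

$$
\begin{aligned}
\mathscr R_T\le{}&\sigma\sqrt{2T\log\tfrac2\delta}+2C\beta_T\sqrt{T\log\det\Big(\mathrm{Id}+\tfrac1{2\lambda C}M_TD^{-1}M_T^*\Big)}\\
&+\frac{\kappa\alpha}{1-\alpha}\Big(T^{1-\alpha}\log T+\frac{\alpha}{2^\alpha}\log 6\Big)
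\end{aligned}\tag{$\star$}
$$

with probability at least $1-\delta$, where $\kappa$ depends only on $(C,L,\mu,\nu)$. The regulariser $\lambda D$, the feature operator $M_T$ and the width $\beta_T$ are defined in Section 4.2.

## 3 Challenges, related work, and contributions

### 3.1 On optimal transport

**Bandit optimal transport.** The closest work is the source and its revision (Croissant, 2026). The revision takes Fourier transforms with respect to Lebesgue measure, assumes that the marginals have square-integrable densities, and allows Hölder costs. It keeps the architecture of the original proof. We know of no other proof.

**Plans of small entropy.** Both versions rely on the convergence rate of entropic transport due to Carlier et al. (2023), which is proved by the block approximation of Carlier et al. (2017). Eckstein and Nutz (2022) obtain such rates by quantising just one marginal. Our Lemma 4.1 is a one-sided block approximation and owes its idea to these works.

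### 3.2 On bandit algorithms

**Optimism.** We keep the usual outline of optimistic analyses, in which confidence widths are summed by a determinant (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The source takes its confidence sets from the Hilbert-space theory of Abbasi-Yadkori (2012).

**Confidence sequences.** The inequality in Lemma 4.2 is known. Tracking the estimation error round by round goes back to Dani et al. (2008), and our update is the one-step form of an identity of Zhdanov and Kalnishkan (2011). The supermartingale is an instance of sequential mixing (Flynn et al., 2023; Flynn and Reeb, 2024; Kirschner et al., 2025). We write it along the single direction being played, so the dimension never enters.

### 3.3 Challenges and contributions

**Challenges.** A proof has three tasks.

A) It must turn the pairing into an inner product. The source uses Fourier transforms of measures, entropic duality, and the form of entropic optimisers.

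B) It must bound the bias of the penalty. The source compares entropic and unpenalised optimal values at every round, then applies a summation lemma.

C) It must validate confidence sets in infinite dimension. The source cites a self-normalised concentration theorem.

**Contributions.** We handle these tasks as follows.

1) We represent a plan by its density, which settles **A** by definition.

2) We compare every round with one explicit plan. This settles **B** without solving or estimating an entropic transport problem.

3) We settle **C** with a scalar Gaussian integral. Its normalising factor is also the quantity that sums the regret, and no bound on the features is needed.

## 4 Solving the BOT problem

### 4.1 Reduction to a Hilbert-space bandit

Let $\mathscr F:=L^2(\varrho)$ and let $\Pi_0$ be the set of plans with a density in $\mathscr F$. Set $a(\pi):=\mathrm d\pi/\mathrm d\varrho$ and $f^*:=c^*$. Then

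$$\langle c^*|\pi\rangle=\langle f^*,a(\pi)\rangle\quad\text{for all }\pi\in\Pi_0,\qquad \|f^*\|\le C.\tag{1}$$

The source uses its transform $\mathsf F$ as a unitary change of these coordinates, which affects neither the plans played nor the determinants. Its integral formula for $\mathsf F$ is not unitary in general (Appendix B.1).

To cover both readings, call a *representation* any real separable Hilbert space $\mathscr F$, set $\Pi_0\subset\Pi$, map $a$ and vector $f^*$ satisfying (1), where $\Pi_0$ contains all plans of bounded $\varrho$-density. Our proof works for every representation. It therefore also covers the literal Fourier features whenever they satisfy (1), as the source's equation (4) asserts. For complex spaces, take the real part of the inner product.

We need one fact about transport. Let $\ell$ be the least integer greater than $L\sqrt d$.

**Lemma 4.1.** *Under Assumption 1, for every $T\in\mathbb N$ there is a plan $\bar\pi$ of bounded density with*

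$$\langle c^*|\bar\pi\rangle\le\mathrm{Kant}+\frac1T,\qquad \mathscr H(\bar\pi)\le h+d\log(\ell T).$$

*Proof.* By symmetry, suppose $h$ is the entropy of $\mu$. Put $m=\ell T$ and choose $\pi\in\Pi$ with $\langle c^*|\pi\rangle+L\sqrt d/m<\mathrm{Kant}+1/T$.

List the grid cubes of side $1/m$ in $\mathbb R^{d_1}$ that have positive $\mu$-mass. Keep the first $n$ as cells and merge the others, if any, into one cell $R_n$. Draw $(X,Y)\sim\pi$, then redraw $X$ from $\mu$ conditioned on its cell. Both marginals are preserved, and the resulting plan is

$$\bar\pi=\sum_{\text{cells }Q}\mu(\cdot\mid Q)\otimes\pi(Q\times\cdot).$$

Since $\pi(Q\times\cdot)\le\nu$, this plan has a density $p$ with $p(x,y)\le1/\mu(Q)$ for $x\in Q$. So $p$ is bounded, and

$$\mathscr H(\bar\pi)\le\sum_Q\mu(Q)\log\frac1{\mu(Q)}\le h+d\log m,$$

because each unit cube is cut into at most $m^d$ pieces and merging cells lowers entropy.

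Outside $R_n$, redrawing moves $X$ by at most $\sqrt d/m$, so it raises the cost by at most $L\sqrt d/m$. On $S_n:=R_n\times\mathbb R^{d_2}$ we have $\int_{S_n}p^2\,\mathrm d\varrho\le\bar\pi(S_n)/\mu(R_n)=1$. By Cauchy–Schwarz, this cell raises the cost by at most

$$\|c^*\mathbf 1_{S_n}\|_{L^2(\varrho)}+\int_{S_n}|c^*|\,\mathrm d\pi .$$

This tends to $0$ as $n\to\infty$, so a large $n$ gives the claim. □

### 4.2 Confidence sets

Fix $\delta\in(0,1)$, a bounded positive self-adjoint operator $V_0$ with bounded inverse, and $b\ge\|f^*\|_{V_0}$, where $\|f\|_V^2:=\langle f,Vf\rangle$. Write $a_t:=a(\pi_t)$ and $M_tf:=(\langle f,a_s\rangle)_{s\le t}$, and set $V_t:=V_0+M_t^*M_t$. The least-squares estimator $\hat f_t$ minimises

$$J_t(f):=\|f\|_{V_0}^2+\sum_{s\le t}(C_s-\langle f,a_s\rangle)^2 .$$

With $\Gamma_0:=0$, define

$$\Gamma_t:=\log\det(\mathrm{Id}+M_tV_0^{-1}M_t^*),\qquad \beta_t:=\sigma\sqrt{\Gamma_t+2\log(2/\delta)}+b.\tag{2}$$

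The source's choice is $V_0=\lambda D$ and $b=\sqrt\lambda\,C$, where we normalise $\|D\|_{\mathrm{op}}=1$. For $D=\mathrm{Id}$, (2) is exactly its width (12). For other $D$, its formula adds an operator on $\mathscr F$ to a $t\times t$ matrix, and we read it as (2).

Let $w_t:=\|a_t\|_{V_{t-1}^{-1}}$. The matrix $M_tV_0^{-1}M_t^*$ is the Gram matrix of the vectors $u_s=V_0^{-1/2}a_s$. Hence $e^{\Gamma_t}=\det(\mathrm{Id}+\sum_{s\le t}u_su_s^*)$, computed on any finite-dimensional space containing them. The formula $\det(G+uu^*)=(1+\langle u,G^{-1}u\rangle)\det G$ gives

$$\Gamma_t-\Gamma_{t-1}=\log(1+w_t^2).\tag{3}$$

**Lemma 4.2.** *Under Assumption 2, if the plans played lie in $\Pi_0$, then with probability at least $1-\delta/2$ we have $\|\hat f_t-f^*\|_{V_t}\le\beta_t$ for all $t\ge0$.*

*Proof.* Let $\Delta_t:=\|\hat f_t-f^*\|_{V_t}^2$ and $e_t:=\langle\hat f_{t-1}-f^*,a_t\rangle$. Since $J_t$ is quadratic, $J_t(f)=\min J_t+\|f-\hat f_t\|_{V_t}^2$. Substituting $f=\hat f_{t-1}+g$ gives

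$$\min J_t-\min J_{t-1}=\min_g\Big\{\|g\|_{V_{t-1}}^2+(\xi_t-e_t-\langle g,a_t\rangle)^2\Big\}=\frac{(\xi_t-e_t)^2}{1+w_t^2},$$

the minimum being at $g=(\xi_t-e_t)V_{t-1}^{-1}a_t/(1+w_t^2)$. As $\Delta_t=J_t(f^*)-\min J_t$, it follows that

$$\Delta_t-\Delta_{t-1}=\xi_t^2-\frac{(\xi_t-e_t)^2}{1+w_t^2}.$$

Set $N_t:=\exp\big(\frac{\Delta_t-\Delta_0}{2\sigma^2}-\frac{\Gamma_t}2\big)$, and let $\gamma_t$ be the normal law on $\mathbb R$ with mean $e_t$ and variance $\sigma^2w_t^2$. By (3) and the convolution formula for two Gaussians,

$$\frac{N_t}{N_{t-1}}=\frac{e^{\xi_t^2/2\sigma^2}}{\sqrt{1+w_t^2}}\exp\Big(-\frac{(\xi_t-e_t)^2}{2\sigma^2(1+w_t^2)}\Big)=\int_{\mathbb R}\exp\Big(\frac{\xi_t^2-(\xi_t-z)^2}{2\sigma^2}\Big)\,\gamma_t(\mathrm dz).$$

For fixed $z$, the integrand equals $\exp(z\xi_t/\sigma^2-z^2/2\sigma^2)$, whose conditional mean is at most $1$ by Assumption 2. Since $\gamma_t$ is $\mathcal F_{t-1}$-measurable, $(N_t)$ is a nonnegative supermartingale with $N_0=1$.

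Ville's inequality states that such a process satisfies $\mathbb P(\sup_tN_t\ge x)\le1/x$. So with probability at least $1-\delta/2$, for all $t$,

$$\Delta_t\le\Delta_0+\sigma^2\big(\Gamma_t+2\log(2/\delta)\big)\le\beta_t^2,$$

where we used $\Delta_0=\|f^*\|_{V_0}^2\le b^2$. □

### 4.3 The decisional aspect: regret of EntUCB

`EntUCB` minimises $\langle f,a(\pi)\rangle+\varepsilon_t\mathscr H(\pi)$ jointly over $\pi\in\Pi_0$ and the ellipsoid $\|f-\hat f_{t-1}\|_{V_{t-1}}\le\beta_{t-1}$. Equivalently, it minimises the index

$$I_t(\pi):=\langle\hat f_{t-1},a(\pi)\rangle-\beta_{t-1}\|a(\pi)\|_{V_{t-1}^{-1}}+\varepsilon_t\mathscr H(\pi).$$

A minimiser need not exist (Appendix B.1), so we allow any $\pi_t\in\Pi_0$ with

$$I_t(\pi_t)\le\max\Big\{\inf_{\Pi_0}I_t,\ \mathrm{Kant}\Big\}+\varepsilon_t.\tag{4}$$

Every run of the source's algorithm satisfies (4). A learner can meet (4) by approximate minimisation when the infimum is finite. Otherwise it needs only a lower bound on $\mathrm{Kant}$, such as $0$ for nonnegative costs.

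**Theorem 4.3.** *Let Assumptions 1 and 2 hold and put $\kappa_0:=1+h+d\log\ell$. Let $\alpha\in(0,1)$, and let $(\pi_t)$ satisfy (4) with $\varepsilon_t=\alpha t^{-\alpha}$, in any representation. For every $T\in\mathbb N$, with probability at least $1-\delta$,*

$$\mathscr R_T\le\sigma\sqrt{2T\log\tfrac2\delta}+\sqrt{(4\beta_T^2+B^2)\,T\,\Gamma_T}+\frac{\alpha}{1-\alpha}T^{1-\alpha}(\kappa_0+d\log T)+1 .$$

*Proof.* Work on the event of Lemma 4.2. By Cauchy–Schwarz, $|\langle\hat f_{t-1}-f^*,a(\pi)\rangle|\le\beta_{t-1}\|a(\pi)\|_{V_{t-1}^{-1}}$ for every $\pi\in\Pi_0$. Apply this to $\pi_t$ and to the plan $\bar\pi$ of Lemma 4.1. As $\mathscr H\ge0$ and $(\beta_t)$ is nondecreasing, we get for $t\le T$

$$\langle c^*|\pi_t\rangle-2\beta_Tw_t\le I_t(\pi_t)\le\max\{I_t(\bar\pi),\mathrm{Kant}\}+\varepsilon_t\le\mathrm{Kant}+\eta_t,$$

where $\eta_t:=1/T+\varepsilon_t(\kappa_0+d\log T)$.

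Thus $r_t:=(\langle c^*|\pi_t\rangle-\mathrm{Kant}-\eta_t)_+$ satisfies both $r_t\le2\beta_Tw_t$ and $r_t\le B$. Hence $r_t^2(1+w_t^2)\le(4\beta_T^2+B^2)w_t^2$. Using $x/(1+x)\le\log(1+x)$ and (3),

$$\sum_{t\le T}r_t^2\le(4\beta_T^2+B^2)\,\Gamma_T .$$

Now $\mathscr R_T\le\sum_t\xi_t+\sum_tr_t+\sum_t\eta_t$. By the Chernoff bound, the first sum is at most $\sigma\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. The second is at most $(T\sum_tr_t^2)^{1/2}$. For the third, use $\sum_{t\le T}t^{-\alpha}\le T^{1-\alpha}/(1-\alpha)$. A union bound finishes the proof. □

Comparing constants gives the printed form; the arithmetic is in Appendix A.

**Corollary 4.4.** *In Theorem 4.3, take $V_0=\lambda D$ and $b=\sqrt\lambda\,C$. Suppose that $C\ge6$ and $\beta_0\ge\max\{B,2\}$. In the density representation, $(\star)$ holds with probability at least $1-\delta$ for every $T\in\mathbb N$, with $\kappa=(\kappa_0+1)^2+d$. In any other representation, the same is true for $T\ge1/\alpha$.*

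The number $C$ is only an upper bound on $\|c^*\|$. Taking $C\ge\max\{6,\,2/\sqrt\lambda,\,B/\sqrt\lambda\}$ meets both conditions, whatever $\delta,\lambda,\alpha,\sigma$ and $T$ are. For compact supports, $B\le L\operatorname{diam}(\operatorname{supp}\varrho)$. Appendix B.1 shows that $(\star)$ cannot hold without some restriction.

### 4.4 The statistical aspect

Like $(\star)$, Theorem 4.3 is informative only when $\Gamma_T$ grows slowly. For bounded features, a suitable $V_0$ ensures this, and no truncated algorithm is needed.

**Corollary 4.5.** *In the setting of Theorem 4.3, suppose $\|a(\pi)\|\le A$ on $\Pi_0$. Suppose that a known orthonormal basis $(\phi_i)$ and a known $q>0$ satisfy $\sum_{i>n}\langle f^*,\phi_i\rangle^2\le C^2n^{-q}$ for all $n\ge1$. Given $T$, one can choose $(V_0,b)$ so that, with $\alpha=1/2$ and probability at least $1-\delta$,*

$$\mathscr R_T=\tilde{\mathcal O}\big(T^{\frac{q+4}{2q+4}}\big).$$

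*Proof.* Let $n=\lceil T^{1/(q+2)}\rceil$, let $P$ project onto the span of the first $n$ basis vectors, and take $V_0=P+\frac Tn(\mathrm{Id}-P)$. Then

$$\|f^*\|_{V_0}^2\le C^2(1+Tn^{-q-1})\le C^2(1+n)=:b^2.$$

Write $M_TV_0^{-1}M_T^*=K_1+K_2$ with $K_1=M_TPM_T^*$. The matrix $K_1$ has rank at most $n$ and trace at most $TA^2$, while $K_2\succeq0$ has trace at most $nA^2$. By concavity of $\log\det$,

$$\Gamma_T\le\log\det(\mathrm{Id}+K_1)+\operatorname{tr}K_2\le n\log(1+TA^2)+nA^2.$$

Theorem 4.3 now gives $\mathscr R_T=\tilde{\mathcal O}(n\sqrt T)$. □

If $\mu$ is supported on $k$ points, every density is at most $1/\mu(\{x\})$, so $A=\sqrt k$ is admissible. The same holds with $\nu$ in place of $\mu$.

The exponent agrees with the one reported by Croissant (2026). The smaller exponent $\frac{q+2}{2q+2}$ in the source's Theorem 4.2 is impossible already for $q=2$, where ours is sharp (Appendix B.2).

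## 5 Conclusion and open directions

The regret guarantee for `EntUCB` needs one nearly optimal plan of logarithmic entropy and one scalar supermartingale. Transport enters only through Lemma 4.1. In particular, for $s$-Hölder costs, cubes of side of order $T^{-1/s}$ give the same theorem with $d/s$ in place of $d$ and a different $\kappa_0$.

Two questions are not addressed here: the optimal rates when the densities are unbounded in $L^2(\varrho)$, and the efficient computation of a plan satisfying (4).

# Appendices

## A Proof of Corollary 4.4

Put $W:=\beta_T\sqrt{T\Gamma_T}$ and $E:=\alpha T^{1-\alpha}/(1-\alpha)$. By concavity, $\log(1+x/2C)\ge\log(1+x)/2C$ for $x\ge0$. Applied to eigenvalues, this shows that the second term of $(\star)$ is at least $\sqrt{2C}\,W\ge\sqrt{12}\,W$. The second term of Theorem 4.3 is at most $\sqrt5\,W$, since $B\le\beta_T$. As $\sqrt{12}-\sqrt5>1.2$, it suffices to show

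$$1+E\kappa_0\le1.2\,W+(\kappa_0+1)^2E\,\big(\log T+\alpha2^{-\alpha}\log6\big).\tag{5}$$

*Any representation, $T\ge1/\alpha$.* Here $T\ge2$, so $\log T\ge2/3$. Also $E\ge\alpha^\alpha\ge e^{-1/e}\ge2/3$. Since $\kappa_0\ge1$,

$$1+E\kappa_0\le\tfrac32\big(\tfrac32+\kappa_0\big)E\log T\le(\kappa_0+1)^2E\log T .$$

*Densities, any $T$.* A probability density has $L^2(\varrho)$-norm at least $1$. So $w_1^2\ge1/\lambda$ and $\Gamma_T\ge\log(1+1/\lambda)\ge1/(1+\lambda)$. Therefore

$$W^{-2}\le\frac{1+\lambda}{\beta_0^2}\le\frac14+\frac1{36},$$

which gives $1.2\,W\ge2$. For $T\ge2$, (5) follows from $\kappa_0\le(\kappa_0+1)^2\log T$. For $T=1$, the inequality $\alpha(\kappa_0+1)\le1+\alpha^2(\kappa_0+1)^2/4$ rearranges to $E\kappa_0\le1+(\kappa_0+1)^2E\alpha/4$. This implies (5), because $2^{-\alpha}\log6\ge1/4$. □

## B Why the printed statements need correcting

### B.1 The source's Theorem 4.1

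**Inequality $(\star)$ fails without a restriction.** Let $\mu=\nu$ be uniform on $\{-1,1\}$, fix any $C>0$, and let $c^\pm(x,y)=\pm Cxy$. Both costs are $C$-Lipschitz on the support, have norm $C$, and have $\mathrm{Kant}=-C$. Take zero noise, which satisfies Assumption 2 for every $\sigma$.

The regrets of any plan under $c^+$ and $c^-$ sum to $2C$, and the first plan does not depend on the sign. So for one sign, $\mathscr R_1\ge C$ with probability at least $1/2$.

Now take $T=1$, $\delta=1/4$, $D=\mathrm{Id}$ and $\sigma=\lambda=\alpha\to0$. For both densities and Fourier features we have $\|a_1\|^2\le2$. The right-hand side of $(\star)$ therefore tends to $0$, a contradiction.

**The integral transform is not an isometry.** In the same example, the kernel $e^{-2\pi i\langle x,z\rangle}$ equals $1$ for all $x,z\in\operatorname{supp}\varrho$. Thus $\mathsf Fc^\pm=0$ in $L^2(\varrho)$, and all plans have the same transform. For the literal Fourier features, (1) is a real hypothesis, whereas for densities it is automatic.

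**The optimistic step may have no solution.** Let $\mu=\nu$ be uniform on $[0,1]$. The uniform law on the $k$ diagonal squares of side $1/k$ is a plan with entropy $\log k$ and density of norm $\sqrt k$. With the source's $(V_0,b)$, its index $I_1$ is at most $-C\sqrt k+\alpha\log k$, which tends to $-\infty$.

### B.2 The source's Theorem 4.2

We use Lattimore and Szepesvári (2020, Theorem 24.1). It concerns the linear bandit with action set $[-1,1]^n$ and standard Gaussian noise. For every policy, some parameter in $\{\pm T^{-1/2}\}^n$ gives expected regret at least $e^{-2}n\sqrt T/8$.

Let $\mu$ be uniform on $[0,1]$, let $\nu$ be uniform on $\{-1,1\}$, and let $T=n^4$. Let $s$ be the $1$-periodic piecewise linear function with values $0,2,0,-2$ at $0,\frac14,\frac12,\frac34$. For $\theta\in\{\pm1\}^n$, define

$$g_j(x,y):=y\,s(nx)\,\mathbf 1\{j-1\le nx<j\},\qquad c_\theta:=2+\frac1n\sum_{j=1}^n\theta_jg_j .$$

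These costs are $9$-Lipschitz on the support, and $2\le\|c_\theta\|\le3$.

Choose an orthonormal basis that begins with $1$ and the normalised $g_j$. The squared coefficients of $c_\theta$ beyond index $k$ sum to at most $4/(3n^2)\le k^{-2}\|c_\theta\|^2$ if $1\le k\le n$, and to $0$ if $k>n$. So the source's Assumption 3 holds with $q=2$, reading $\mathsf F$ as unitary.

The plans are exactly the densities $1+yu(x)$ with $|u|\le1$ and $\int u=0$. For such a plan,

$$\langle c_\theta|\pi\rangle=2+T^{-1/2}\sum_j\theta_jv_j,\qquad v_j:=n\int_{(j-1)/n}^{j/n}u(x)s(nx)\,\mathrm dx\in[-1,1].$$

Every $v\in[-1,1]^n$ arises, by taking $u=v_j\operatorname{sign}s(nx)$ on the $j$-th interval. With standard Gaussian noise, this is the hypercube bandit above.

Every algorithm therefore has expected regret at least $e^{-2}T^{3/4}/8$ for some $\theta$. The regret minus the noise sum lies in $[0,2T^{3/4}]$, and the noise sum has standard deviation $\sqrt T$. Hence the regret is of order $T^{3/4}$ with probability bounded away from $0$. For small fixed $\delta$, this contradicts the printed bound $\tilde{\mathcal O}(T^{2/3})$, whose constants do not depend on the basis. It matches Corollary 4.5, which applies here with $A=\sqrt2$.
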